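# Anytime-valid PAC-Bayes-Chernoff bounds with optimal penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the PAC-Bayes-Chernoff bound of Casado, Ortega, Pérez and Masegosa (2024) for unbounded losses. Under the same hypotheses, their inequality holds at all sample sizes simultaneously, and its $\log n$ penalty can be replaced by one of order $\log KL+\log\log n$. The proof mixes the exponential tilts of each model according to their relative entropy.

We show that the new penalty is optimal among anytime-valid bounds. On a finite horizon, our upper and lower bounds differ asymptotically by less than $0.03$ nats at $95\%$ confidence. On an infinite horizon, an integral test decides which dependence on $n$ is possible.

Finally, we replace the free parameter of the bound by a free function. Any nondecreasing transformation of the loss may be chosen after seeing the data, and we determine the sharp penalty for this choice.

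## 1 Introduction

PAC-Bayes bounds certify the performance of randomized predictors (McAllester, 1999; see Alquier, 2024, for a survey). Let $\Theta$ be a class of models, let $x_1,x_2,\dots$ be i.i.d. with law $\nu$ on $\mathcal X$, and let $\ell:\Theta\times\mathcal X\to[0,\infty)$ be a measurable loss. We write

$$L(\theta)=\mathbb E_\nu[\ell(\theta,X)],\qquad \hat L_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,x_i),\qquad gen_n(\theta)=L(\theta)-\hat L_n(\theta),$$

and assume only that $L(\theta)<\infty$. A *prior* $\pi\in\mathcal M_1(\Theta)$ is fixed before the data are drawn. The goal is to bound $\mathbb E_\rho[L]$ for all *posteriors* $\rho\in\mathcal M_1(\Theta)$ at once, using $\mathbb E_\rho[\hat L_n]$ and $KL(\rho|\pi)$.

### PAC-Bayes bounds of Chernoff type

For an unbounded loss, concentration is measured by the cumulant generating function (CGF)

$$\Lambda_\theta(\lambda)=\log\mathbb E_\nu\big[e^{\lambda(L(\theta)-\ell(\theta,X))}\big],\qquad\lambda\ge0,$$

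which lies between $0$ and $\lambda L(\theta)$. If $\lambda$ is fixed in advance, the complexity term of the resulting bound is $KL(\rho|\pi)+\log\frac1\delta$ (Zhang, 2006; Banerjee and Montúfar, 2021). Choosing $\lambda$ from the data adds a further term, which we call the *penalty*.

Rodríguez-Gálvez et al. (2024) and Hellström and Guedj (2024) obtain penalties of about $2\log KL(\rho|\pi)$ when the CGFs are dominated by a prescribed function or family. The following result keeps the exact CGF of each model.

**Theorem 1** (Casado et al., 2024). *Fix $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\rho$ satisfies*

$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L_n]+\inf_{\lambda>0}\left\{\frac{KL(\rho|\pi)+\log\frac n\delta}{\lambda(n-1)}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}.$$

Its authors leave the improvement of the $\log n$ penalty as an open task. The theorem also requires a prescribed sample size, so it does not cover a learner who collects data until the certificate is satisfactory.

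Bounds that hold for all $n$ on one event are called *anytime-valid*. A union bound over $n$ gives this property at an extra cost of order $\log n$ (Rodríguez-Gálvez et al., 2024). Supermartingales give it for free when $\lambda$ is fixed or predictable (Haddouche and Guedj, 2023; Chugg et al., 2023). Under boundedness assumptions, Balsubramani (2015) and Jang et al. (2023) give anytime-valid bounds with no parameter to tune. We ask what anytime validity costs in the full generality of Theorem 1.

### Overview and contributions

Our main result is Theorem 3, in Section 3. Its first part shows that Theorem 1 holds for all $n$ at once, with a slightly smaller numerator. Its second part reduces the dependence on $n$ to $\log\log n$, at the price of a single logarithm of the complexity term. Theorem 4 gives matching lower bounds. The tool behind the upper bounds is Lemma 2 in Section 2, and Section 4 compares them with earlier results.

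In Section 5 we optimize over all nondecreasing functions of $\ell$, in place of its multiples $\lambda\ell$. Theorem 7 gives the sharp penalty for this problem. For instance, a factor $4/3$ and a penalty $\log n+6$ suffice.

The longer proofs are in Appendix A.

## 2 Preliminaries

The *Cramér transform* of a model is $\Lambda^\star_\theta(y)=\sup_{\lambda\ge0}\{\lambda y-\Lambda_\theta(\lambda)\}$. It is nonnegative and nondecreasing. We set

$$I_n(\theta)=\Lambda_\theta^\star(gen_n(\theta)).$$

By definition, $\lambda L(\theta)\le\lambda\hat L_n(\theta)+I_n(\theta)+\Lambda_\theta(\lambda)$. All these terms are nonnegative, so we may integrate against any $\rho$ and obtain

$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L_n]+\inf_{\lambda>0}\frac{\mathbb E_\rho[I_n]+\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}.\tag{1}$$

It therefore suffices to bound $\mathbb E_\rho[I_n]$. Following the recipe of Chugg et al. (2023), we combine two classical inequalities:

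- **Donsker and Varadhan (1975).** For measurable $f\ge0$, $\mathbb E_\rho[f]\le KL(\rho|\pi)+\log\mathbb E_\pi[e^f]$.
- **Ville (1939).** A nonnegative martingale with $M_0\le1$ satisfies $\mathbb P(\sup_nM_n\ge1/\delta)\le\delta$.

The next lemma supplies the martingale.

**Lemma 2.** *Let $g\ge0$ be measurable on $(0,\infty)$, with $\int g\le1$. There is a nonnegative martingale $(M_n)$ with $M_0\le1$ such that, almost surely, for all $n\ge1$,*

$$\mathbb E_\pi\left[\int_0^{I_n(\theta)}e^{n\kappa}g(\kappa)\,d\kappa\right]\le M_n.$$

The construction uses the method of mixtures (Robbins, 1970). For each model we take the exponential tilt of $\nu$ whose relative entropy is $\kappa$, and average its likelihood ratio against $g$. The resulting inequality has the same form for every loss distribution.

Indexing tilts by the level of the rate function also underlies the deviation inequalities of Garivier (2013) and Kaufmann and Koolen (2021), who combine it with a partition of time into epochs. The integral on the left is modeled on the martingales that Robbins and Siegmund (1972) used for sample minima.

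Two functions will appear in both the upper and the lower bounds. For $x\ge0$, let

$$h(x)=\log\frac{e^x-1}{x}=\log\int_0^1e^{xu}du,\qquad F(x)=\int_0^x\frac{e^t-1}{t}\,dt.$$

The function $h$ is convex and increasing, with $h(0)=0$, $h(x)\ge x/2$ and $h'(x)\to1$ as $x\to\infty$. Comparing the series $e^{h(x)}=\sum_{k\ge0}\frac{x^k}{(k+1)!}$ and $F(x)=\sum_{k\ge1}\frac{x^k}{k\cdot k!}$ gives

$$e^{h}-1\le F\le2e^{h},\qquad F(x)\sim e^{h(x)}\quad(x\to\infty).\tag{2}$$

If $h(B)=K$, then $B\le2K$ and $e^B=1+Be^K\le(1+B)e^K$. Hence

$$h^{-1}(K)\le K+\log(1+2K),\qquad h^{-1}(K)=K+\log K+o(1)\quad(K\to\infty).\tag{3}$$

## 3 Anytime-valid PAC-Bayes-Chernoff bound

Call a nondecreasing function $a:[1,\infty)\to(0,\infty]$ *admissible* if

$$\int_1^\infty\frac{dt}{t\,a(t)}\le1.$$

Examples are $a(t)=\log^2(et)$ and $a(t)=\log(et)\log^2(e\log(et))$. For a finite horizon $N$, we can take $a=\log N$ on $[1,N]$ and $a=\infty$ afterwards.

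**Theorem 3** (Anytime-valid PAC-Bayes-Chernoff bound). *Fix a prior $\pi$, a level $\delta\in(0,1)$ and one of the following two numerators:*

$$\text{(i)}\qquad B_n(\rho)=KL(\rho|\pi)+\log\Big(1+\frac{n-1}{\delta}\Big);$$

$$\text{(ii)}\qquad B_n(\rho)=h^{-1}(K_n),\qquad K_n=KL(\rho|\pi)+\log\Big(1+\frac{a(n)}\delta\Big),$$

*where $a$ is admissible. Then, with probability at least $1-\delta$,*

$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L_n]+\inf_{\lambda>0}\left\{\frac{B_n(\rho)}{\lambda(n-1)}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}\tag{4}$$

*for all $n\ge2$ and all $\rho\in\mathcal M_1(\Theta)$ at once.*

The numerator in (i) is strictly smaller than that of Theorem 1 for every $n$, $\delta$ and finite $KL(\rho|\pi)$. Anytime validity thus comes at no cost.

By (3), the numerator in (ii) is at most $K_n+\log(1+2K_n)$. With the second example of $a$, its penalty is at most

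$$\log(1+2K_n)+(1+o(1))\log\log n.$$

It improves on Theorem 1 whenever $(1+2K_n)(\delta+a(n))<n$. This covers all complexities up to $n$ divided by a logarithmic factor.

We now show that (ii) is optimal. Consider problems with $J$ models, the uniform prior and losses in $[0,1]$. Every point mass $\rho$ has $KL(\rho|\pi)=\log J$. We say that $b>0$ is *valid for $(J,N,\delta)$* if, in every such problem, with probability at least $1-\delta$, inequality (4) holds with numerator $b$ for all $2\le n\le N$ and all point masses. Theorem 3 shows that

$$B=h^{-1}\Big(\log J+\log\big(1+\tfrac{\log N}{\delta}\big)\Big)$$

is valid.

**Theorem 4** (Optimality). *Fix $\delta\in(0,1)$ and put $\delta'=\log\frac1{1-\delta}$.*

*(a) If $b$ is valid for $(J,N,\delta)$, then for every $\gamma>b/(N-1)$,*

$$F(b)\ge\Big(\frac{e^{-2\gamma}J}{\delta'}-1\Big)\log\frac{\gamma(N-1)}{b}.\tag{5}$$

*Consequently, if $J,N\to\infty$ with $\log\log J=o(\log N)$, the infimum $b^*$ of the valid numerators satisfies*

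$$B-\log\frac{\delta'}{\delta}-o(1)\le b^*\le B.$$

*(b) Let $a$ be positive, finite and nondecreasing, with $a(t)=O(t)$ and $\int_1^\infty\frac{dt}{t\,a(t)}=\infty$. For every $\eta>0$ there is a problem with one model and losses in $[0,1]$ in which (4), with numerator (ii), fails at some $n$ with probability at least $1-\eta$.*

For $\delta=0.05$, the gap $\log(\delta'/\delta)$ is below $0.026$. Part (a) also applies to any numerator that depends on $(KL,n,\delta)$ and is nondecreasing in $n$, by evaluating it at $n=N$. Hence neither the coefficient of $\log K_n$ nor that of $\log\log n$ can be reduced. Part (b) shows that convergence of the integral defining admissibility is necessary.

## 4 Relation with previous bounds

Any upper bound on the CGFs can be inserted into (4). The applications of Theorem 1 that proceed in this way therefore inherit both improvements.

**Corollary 5.** *Suppose that $\Lambda_\theta(\lambda)\le\psi(\theta,\lambda)$ for all $\theta$ and $\lambda$, with $\psi$ measurable and possibly infinite. Then Theorem 3 holds with $\psi$ in place of $\Lambda$. In particular, if $\psi(\theta,\lambda)=\sigma^2(\theta)\lambda^2/2$, then with probability at least $1-\delta$,*

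$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L_n]+\sqrt{\frac{2\,\mathbb E_\rho[\sigma^2(\theta)]\,B_n(\rho)}{n-1}}$$

*for all $n\ge2$ and all $\rho$ with $KL(\rho|\pi)<\infty$.*

*Proof.* Bound $\Lambda$ by $\psi$ in (4), and minimize over $\lambda$ in the quadratic case. ∎

The penalty does not depend on the range of the variance proxies $\sigma^2(\theta)$.

For general CGF bounds, applying a union bound over $n$ to the results of Rodríguez-Gálvez et al. (2024) gives a penalty of about $2\log KL+2\log n$. The same is true of Hellström and Guedj (2024), whose penalty also allows $KL$ to be replaced by the total empirical loss when that is smaller. Theorem 3 halves the first term and reduces the second to $\log\log n$.

For a single model, Garivier (2013, Theorem 1) proves that

$$\mathbb P(\exists n\le N:\ nI_n\ge b)\le2e\lceil b\log N\rceil e^{-b};$$

see also Shin et al. (2021). One could integrate this tail bound, as Casado et al. integrate Chernoff's. This bounds the exponential moment of order $1-\varepsilon$ by a multiple of $\varepsilon^{-2}\log N$, which again leads to a term $2\log KL$. Lemma 2 avoids the second logarithm, because a single mixture pays both for the choice of $n$ and for the average over $\pi$.

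As a numerical illustration, take $n=10^6$, $\delta=0.05$ and $KL(\rho|\pi)=100$.

| Bound | Sample sizes covered | Numerator minus $KL$ |
|---|---|---|
| Theorem 1 | only $n=10^6$ | $16.8$ |
| Theorem 3(ii), $a(t)=\log^2(et)$ | all $n\ge2$ | $13.1$ |
| Theorem 3(ii), horizon $10^6$ | $2\le n\le10^6$ | $10.3$ |

## 5 PAC-Bayes bounds under data-dependent transformations of the loss

Optimizing $\lambda$ selects one function from the family $\{\lambda\ell\}$. A learner may also wish to select a clipping level $\min(\ell,y)$, an excess $(\ell-y)_+$, a threshold $\mathbf 1\{\ell>y\}$, or any positive combination of these. We now allow all such choices at once.

A *transformation* is a measurable map $\varphi:\Theta\times[0,\infty)\to[0,\infty)$ that is nondecreasing in its second argument, and for which the loss $\varphi(\theta,\ell(\theta,X))$ has finite mean for each $\theta$. We write $L^\varphi$, $\hat L_n^\varphi$ and $\Lambda_\theta^\varphi$ for the risks and the CGF of this loss.

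The price of this freedom is governed by a single distribution-free statistic. For independent uniform variables $U_1,\dots,U_n$, let

$$V_n=\sup_g\prod_{i=1}^ng(U_i),$$

where $g$ ranges over the nonincreasing probability densities on $(0,1)$. For $s>1$, put

$$\beta=1-s^{-2},\qquad c_n(s)=\log\mathbb E\big[V_n^\beta\big].$$

**Lemma 6.** *For all $n\ge1$ and $s>1$,*

$$c_n(s)\le(s-1)\log(e^2n)+s^2.$$

*Moreover, $\lim_{n\to\infty}\big(c_n(s)-(s-1)\log n\big)=s^2+O(s\log2s)$, with an absolute implied constant.*

The proof uses the description of convex minorants by random permutations. Groeneboom and Pyke (1983) applied this description to empirical distribution functions to prove central limit theorems. Here it gives an exact exponential moment.

**Theorem 7.** *Fix $\pi$, $n\ge1$, $s>1$ and $\delta\in(0,1)$, and let $c=c_n(s)+\log\frac1\delta$. With probability at least $1-\delta$,*

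$$\mathbb E_\rho[L^\varphi]\le\mathbb E_\rho[\hat L_n^\varphi]+\inf_{\lambda>0}\left\{\frac{KL(\rho|\pi)+c}{\lambda\beta n}+\frac{\mathbb E_\rho[\Lambda^\varphi_\theta(\lambda)]}{\lambda}\right\}\tag{6}$$

*for all $\rho$ and all transformations $\varphi$. Conversely, if $c<c_n(s)$, there are problems with losses in $[0,1]$ in which (6) fails for some $\rho$ and $\varphi$ with probability arbitrarily close to one.*

Thus $s-1$ is the optimal coefficient of $\log n$. Taking $s=2$, we can use $\frac43\big(KL(\rho|\pi)+\log\frac n\delta+6\big)/(\lambda n)$ as the first fraction in (6). Optimizing $s$ restores the leading constant one.

**Corollary 8.** *There is an absolute constant $C$ with the following property. With probability at least $1-\delta$, for all $n\ge1$, all $\rho$ and all $\varphi$, inequality (6) holds with $(KL(\rho|\pi)+c)/\beta$ replaced by*

$$K+2\sqrt K+C\big(K^{1/3}\log^{2/3}(en)+\log(en)\big),\qquad K=KL(\rho|\pi)+\log\tfrac1\delta.$$

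When $K\gg\log n$, choosing an entire function from the data therefore costs only $o(K)$.

## 6 Conclusion

A mixture over relative entropy levels makes the PAC-Bayes-Chernoff bound anytime-valid with no additional assumption. It also gives the optimal penalty for bounds of this kind, including the additive constant as $\delta\to0$. The scalar parameter can be enlarged to an arbitrary monotone transformation of the loss, at a cost that we computed sharply.

### Limitations and future work

Like Theorem 1, our results are one-sided oracle bounds, which become empirical once the CGFs are bounded.

Theorem 4 concerns anytime-valid bounds and does not determine the best penalty at one prescribed $n$. It is also a worst-case statement. For a single model with a log-concave rate function, the factor $b$ in Garivier's inequality improves to order $\sqrt b$ (Garivier, 2013, Theorem 2).

The converse in Theorem 7 lets the transformation depend on the model. A transformation shared by all models might cost less.

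## A Proofs

### A.1 Proof of Lemma 2

Fix $\theta$ and omit it from the notation. The function $\Lambda$ is convex and smooth on $(0,\infty)$, with $0\le\Lambda'\le L$. Hence

$$k(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$$

is continuous and nondecreasing, with $k(0+)=0$. Convexity gives $\mu\Lambda'(\lambda)-\Lambda(\mu)\le k(\lambda)$ for all $\mu\ge0$, with equality at $\mu=\lambda$. Thus

$$\Lambda^\star(\Lambda'(\lambda))=k(\lambda).\tag{7}$$

Let $y_\infty=\sup\Lambda'$ and $k_\infty=\sup k\in[0,\infty]$. Letting $\lambda\to\infty$ in the same convexity inequality gives $\Lambda^\star(y_\infty)\le k_\infty$.

Since $\Lambda(\lambda)\le\lambda y_\infty$, Markov's inequality gives $\mathbb P(L-\ell\ge y_\infty+\eta)\le e^{-\lambda\eta}$ for all $\lambda,\eta>0$. So $L-\ell\le y_\infty$ almost surely, and therefore

$$I_n\le k_\infty\quad\text{for all }n,\text{ almost surely.}\tag{8}$$

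For $0<\kappa<k_\infty$, define $\lambda(\kappa)=\inf\{\lambda>0:k(\lambda)>\kappa\}$. By continuity, $k(\lambda(\kappa))=\kappa$. For $\kappa\ge k_\infty$, set $\lambda(\kappa)=0$. The infimum can be taken over rationals, so this function is jointly measurable in $(\theta,\kappa)$.

Suppose that $0<\kappa<I_n\le k_\infty$. By (7) and the monotonicity of $\Lambda^\star$, we have $gen_n>\Lambda'(\lambda(\kappa))$. Consequently,

$$\lambda(\kappa)\,gen_n-\Lambda(\lambda(\kappa))\ge k(\lambda(\kappa))=\kappa.\tag{9}$$

Restoring $\theta$, define

$$M_n=\mathbb E_\pi\int_0^\infty\prod_{i=1}^n\exp\Big(\lambda_\theta(\kappa)\big(L(\theta)-\ell(\theta,x_i)\big)-\Lambda_\theta(\lambda_\theta(\kappa))\Big)\,g(\kappa)\,d\kappa.$$

For each $(\theta,\kappa)$, the factors are independent with mean one. By Tonelli's theorem, $(M_n)$ is a nonnegative martingale with $M_0=\int g\le1$.

By Fubini's theorem, for almost every data sequence, (8) holds for $\pi$-almost every $\theta$. For these $\theta$, inequality (9) shows that the product is at least $e^{n\kappa}$ whenever $\kappa<I_n(\theta)$. ∎

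### A.2 Proof of Theorem 3

In each case we choose $g$ in Lemma 2 and work on the event $\sup_nM_n\le1/\delta$. By Ville's inequality, it has probability at least $1-\delta$. By (1), it suffices to prove $(n-1)\mathbb E_\rho[I_n]\le B_n(\rho)$ on this event. We may assume $B_n(\rho)<\infty$.

**(i)** Take $g(\kappa)=e^{-\kappa}$. Evaluating the integral in Lemma 2 gives

$$\mathbb E_\pi\big[e^{(n-1)I_n}\big]\le1+(n-1)M_n\le1+\frac{n-1}{\delta}.$$

The Donsker-Varadhan inequality finishes this case.

**(ii)** Take

$$g(\kappa)=\int_1^\infty\frac{e^{-t\kappa}}{a(t)}\,dt,\qquad\text{so that}\qquad\int_0^\infty g=\int_1^\infty\frac{dt}{t\,a(t)}\le1.$$

Since $a$ is nondecreasing,

$$e^{n\kappa}g(\kappa)\ge\frac1{a(n)}\int_1^ne^{(n-t)\kappa}dt=\frac{e^{(n-1)\kappa}-1}{a(n)\,\kappa}.$$

Lemma 2 now gives $\mathbb E_\pi[F((n-1)I_n)]\le a(n)/\delta$. By (2),

$$\mathbb E_\pi\big[e^{h((n-1)I_n)}\big]\le1+\frac{a(n)}\delta.$$

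The Donsker-Varadhan inequality yields $\mathbb E_\rho[h((n-1)I_n)]\le K_n$. In particular $\mathbb E_\rho[I_n]$ is finite, because $h(x)\ge x/2$. Jensen's inequality then gives $h\big((n-1)\mathbb E_\rho[I_n]\big)\le K_n$, and we apply $h^{-1}$. ∎

### A.3 Proof of Theorem 4

**Step 1: a loss whose Cramér transform follows the sample minimum.** Let the $x_i$ be standard exponential variables, let $m_n=\min_{i\le n}x_i$, and take the loss $\ell(x)=e^{-Rx}$ with $R\ge1$. Then $\hat L_n\le e^{-Rm_n}$ and

$$\mathbb E[e^{-\lambda\ell}]=\int_0^1e^{-\lambda u^R}du\le\Gamma(1+1/R)\,\lambda^{-1/R}\le\lambda^{-1/R}.$$

We have $\lambda\,gen_n-\Lambda(\lambda)=-\lambda\hat L_n-\log\mathbb E[e^{-\lambda\ell}]$. Choosing $\lambda=e^{Rm_n}/R$ gives

$$I_n\ge m_n-\frac{1+\log R}{R}.\tag{10}$$

Let $(b_n)$ be positive and nondecreasing. For a point mass, (4) with numerator $b_n$ fails exactly when $(n-1)I_n>b_n$. Define

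$$\tau=\inf\{n\ge2:(n-1)m_n>b_n\},\qquad q=\mathbb P(\tau\le N).$$

Now let each data point consist of $J$ independent exponential coordinates, and let model $j$ apply the above loss to coordinate $j$. By (10), the probability $p_R$ that (4) fails for some point mass and some $n\le N$ satisfies

$$\liminf_{R\to\infty}p_R\ge1-(1-q)^J.\tag{11}$$

**Step 2: the crossing probability.** We use the mixture martingale for minima of Robbins and Siegmund (1972). Let $0<\alpha<\gamma$ with $(N-1)\alpha\ge b_N$. Let $w$ be positive and nondecreasing on $(0,\infty)$, and put

$$T=\int_\alpha^\gamma w(\kappa)\,\frac{d\kappa}{\kappa}.$$

Let $\mathbb P_\kappa$ be the law of the sequence $(x_i+\kappa)$. Its density on the first $n$ coordinates is $e^{n\kappa}\mathbf 1\{m_n>\kappa\}$. For $\kappa\ge\alpha$, we have $(N-1)m_N>b_N$ almost surely under $\mathbb P_\kappa$. Hence

$$1=\mathbb P_\kappa(\tau\le N)=\mathbb E\big[e^{\tau\kappa}\,\mathbf 1\{m_\tau>\kappa,\ \tau\le N\}\big].$$

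Integrating over $\kappa$ gives

$$T=\mathbb E\left[\mathbf 1\{\tau\le N\}\int_\alpha^\gamma e^{\tau\kappa}\,\mathbf 1\{\kappa<m_\tau\}\,w(\kappa)\frac{d\kappa}\kappa\right].\tag{12}$$

On $\{\tau\le N\}$ we have $(\tau-2)m_\tau\le b_\tau$. This is trivial for $\tau=2$. For $\tau\ge3$ it follows from $(\tau-2)m_{\tau-1}\le b_{\tau-1}$.

For $\kappa\le\gamma$ we have $e^{\tau\kappa}\le e^{2\gamma}\big(1+(e^{(\tau-2)\kappa}-1)\big)$. The inner integral in (12) is therefore at most $e^{2\gamma}\big(T+w(m_\tau)F(b_\tau)\big)$. So if $w(m_\tau)F(b_\tau)\le A$ on $\{\tau\le N\}$ for a constant $A$, then

$$q\ge e^{-2\gamma}\frac{T}{T+A}.\tag{13}$$

**Step 3: proof of (a).** Take $b_n=b$, $w=1$ and $\alpha=b/(N-1)$. Then $A=F(b)$ and $T=\log(\gamma(N-1)/b)$. If $b$ is valid, (11) gives $e^{-qJ}\ge(1-q)^J\ge1-\delta$, so $q\le\delta'/J$. Together with (13), this proves (5).

For the asymptotic statement, it suffices to consider valid $b\le B$. Let $K=h(B)$. Since $B\le2K$, the hypothesis gives $\log B=o(\log N)$. Taking $\gamma=1/\log N$ in (5), we obtain

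$$F(b)\ge(1-o(1))\frac{J\log N}{\delta'}=(1-o(1))\frac{\delta}{\delta'}\,e^K.$$

Thus $b\to\infty$, and (2) gives $h(b)\ge h(B)-\log(\delta'/\delta)-o(1)$. The claim follows because $h'(x)\to1$.

**Step 4: proof of (b).** Take $J=1$ and

$$b_n=h^{-1}\big(\log(1+a(n)/\delta)\big),\qquad w(\kappa)=\frac1{a(\max\{1,\kappa^{-2}\})}.$$

Since $b_n=O(\log n)$, there is $n_1\ge3$ such that $b_n/(n-2)\le n^{-1/2}$ for all $n\ge n_1$.

If $\tau\ge n_1$, then $m_\tau\le\tau^{-1/2}$, so $w(m_\tau)\le1/a(\tau)$. By (2),

$$w(m_\tau)F(b_\tau)\le\frac{2(1+a(\tau)/\delta)}{a(\tau)}\le\frac2{a(1)}+\frac2\delta.$$

If $\tau<n_1$, the same product is at most $F(b_{n_1})/a(1)$. Hence (13) holds with a constant $A$ that does not depend on $\alpha$, $\gamma$ or $N$.

Fix $\gamma<1$ with $e^{-2\gamma}>1-\eta$. The substitution $t=\kappa^{-2}$ gives

$$T=\frac12\int_{\gamma^{-2}}^{\alpha^{-2}}\frac{dt}{t\,a(t)},$$

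which tends to infinity as $\alpha\to0$. Choose $\alpha$ so that the right side of (13) exceeds $1-\eta$. Then choose $N$ with $(N-1)\alpha\ge b_N$, and finally take $R$ large in (11). ∎

### A.4 Proof of Lemma 6

We use two classical results. A *face* of a piecewise linear function is a maximal linear piece, described by its horizontal length and its increment.

1. (Grenander, 1956.) Let $U_{(0)}=0<U_{(1)}<\dots<U_{(n)}$ be the order statistics, and let $(k_j,\Delta_j)$ be the faces of the greatest convex minorant of $i\mapsto U_{(i)}$. Then $V_n=\prod_j\big(k_j/(n\Delta_j)\big)^{k_j}$, and the supremum is attained by a bounded step density.

2. (Sparre Andersen, 1954; Spitzer, 1956; see Abramson and Pitman, 2011.) Consider the greatest convex minorant of a random walk with $n$ i.i.d. continuous steps. Its unordered faces have the following law. The lengths are the cycle lengths of a uniform permutation of $n$ elements. Given the lengths, the increments are independent, and the increment of a face of length $k$ is distributed as a sum of $k$ steps.

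**An exact formula.** Put $\varepsilon=s^{-2}=1-\beta$. Write $U_{(i)}=Y_i/Y_{n+1}$, where $(Y_i)$ is a random walk with standard exponential steps. The variable $Y_{n+1}$ is independent of these ratios. The faces of the walk up to time $n$ are $(k_j,Y_{n+1}\Delta_j)$, and

$$\prod_j\Big(\frac{k_j}{Y_{n+1}\Delta_j}\Big)^{\beta k_j}=V_n^\beta\Big(\frac n{Y_{n+1}}\Big)^{\beta n}.\tag{14}$$

Define

$$G(x)=\Gamma(x+1)\Big(\frac ex\Big)^x,\qquad d_k=\frac{G(\varepsilon k)}{\varepsilon\,G(k)}.$$

The moments of the gamma distribution give

$$\mathbb E\Big[\Big(\frac k{Y_k}\Big)^{\beta k}\Big]=\frac{k^{\beta k}\,\Gamma(\varepsilon k)}{\Gamma(k)}=d_k(\varepsilon^\varepsilon e^\beta)^k,\qquad\mathbb E\Big[\Big(\frac n{Y_{n+1}}\Big)^{\beta n}\Big]=\varepsilon d_n(\varepsilon^\varepsilon e^\beta)^n.$$

Let $u_n$ be the expectation of $\prod_jd_{k_j}$ over the cycle lengths of a uniform permutation of $n$ elements. Taking expectations in (14) gives the first identity below. The second is the cycle index formula, read as an identity of formal power series:

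$$\mathbb E[V_n^\beta]=\frac{s^2u_n}{d_n},\qquad\sum_{n\ge0}u_nz^n=\exp\Big(\sum_{k\ge1}\frac{d_kz^k}k\Big).\tag{15}$$

**Bounds on $d_k$.** By Binet's form of Stirling's formula, $G(x)/\sqrt{2\pi x}$ decreases to $1$ on $(0,\infty)$. We also claim that

$$1\le G(x)\le1+\sqrt{2\pi x}.\tag{16}$$

Indeed, $G(x)=\int_{-x}^\infty e^{-f(t)}dt$ with $f(t)=t-x\log(1+t/x)$. For $t<0$ we have $f(t)\ge t^2/(2x)$, so this range contributes at most $\sqrt{\pi x/2}$.

For $t>0$, substitute $y=\sqrt{2f(t)}$, which is at most $t/\sqrt x$. Then $dt/dy=y(1+x/t)$ lies between $y$ and $y+\sqrt x$. This range therefore contributes between $1$ and $1+\sqrt{\pi x/2}$, which proves (16).

These facts give $d_k\to s$ and

$$\max\Big\{s,\frac{s^2}{G(k)}\Big\}\le d_k\le s+\frac{s^2}{G(k)}.$$

Moreover,

$$\sum_{k\ge1}\frac1{kG(k)}=\sum_{k\ge1}\frac{k^{k-1}e^{-k}}{k!}=1,$$

since this is the total mass of the Borel distribution with parameter one. Hence $D=\sum_k(d_k-s)/k$ has nonnegative terms and satisfies $D\le s^2$. Keeping only the terms with $k\le s^2$, and using $G(k)\ge\sqrt{2\pi k}$, we also get

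$$D\ge s^2\Big(1-\sum_{k>s^2}\frac{k^{-3/2}}{\sqrt{2\pi}}\Big)-s(1+2\log s)=s^2-O(s\log2s).$$

**Extracting the coefficient.** The series in (15) factors as $(1-z)^{-s}\sum_jv_jz^j$, with $v_j\ge0$ and $\sum_jv_j=e^D$. The coefficients of $(1-z)^{-s}$ are

$$p_n=\prod_{k=1}^n\Big(1+\frac{s-1}k\Big).$$

They are nondecreasing, with $p_n\le(en)^{s-1}$ and $p_n\sim n^{s-1}/\Gamma(s)$. Thus $u_n=\sum_{j\le n}v_jp_{n-j}\le e^Dp_n$, and $u_n/p_n\to e^D$ by dominated convergence.

Substituting into (15), and using $d_n\ge s$ and $\log s\le s-1$, we find

$$c_n(s)\le\log s+(s-1)\log(en)+s^2\le(s-1)\log(e^2n)+s^2.$$

Finally,

$$c_n(s)-(s-1)\log n\longrightarrow D+\log s-\log\Gamma(s)=s^2+O(s\log2s).\qquad∎$$

### A.5 Proof of Theorem 7

Define

$$S_n(\theta)=\sup_f\Big\{-\frac1n\sum_{i=1}^nf(\ell(\theta,x_i))-\log\mathbb E_\nu\big[e^{-f(\ell(\theta,X))}\big]\Big\}\ge0,$$

where $f$ ranges over the nondecreasing functions $[0,\infty)\to[0,\infty)$. Each such $f$ is a pointwise limit of continuous ones, and these are pointwise limits of piecewise linear ones with finitely many rational nodes. By dominated convergence, the supremum can be restricted to this countable family. So $S_n$ is jointly measurable in the model and the data.

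**Upper bound.** For every transformation $\varphi$ and every $\lambda>0$, the function $f=\lambda\varphi(\theta,\cdot)$ is allowed in the supremum. Hence (1) holds for the transformed loss with $S_n$ in place of $I_n$.

For fixed $\theta$, realize the losses as $Q(U_i)$, where $Q$ is their quantile function. After normalization, $u\mapsto e^{-f(Q(u))}$ is a nonincreasing probability density. Under this coupling $e^{nS_n(\theta)}\le V_n$, so

$$\mathbb E\,\mathbb E_\pi\big[e^{\beta nS_n}\big]\le e^{c_n(s)}.$$

The Markov and Donsker-Varadhan inequalities show that, with probability at least $1-\delta$,

$$\beta n\,\mathbb E_\rho[S_n]\le KL(\rho|\pi)+c_n(s)+\log\tfrac1\delta\qquad\text{for all }\rho.\tag{17}$$

This proves (6).

**Converse.** Take $J$ models with the uniform prior, whose losses are independent and uniform on $[0,1]$. Let $g$ be the maximizing step density for model $j$, extended by zero beyond $1$, and consider the bounded function

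$$f=\log\frac{\sup g+\eta}{g+\eta}.$$

The normalization of $e^{-f}$ is $(g+\eta)/(1+\eta)$. Letting $\eta\to0$ shows that $e^{nS_n(j)}$ equals $V_n$ evaluated at the losses of model $j$.

These variables are i.i.d. over $j$, so $\mathbb E_\pi[e^{\beta nS_n}]\to e^{c_n(s)}$ in probability as $J\to\infty$. For the posterior $\rho(j)\propto e^{\beta nS_n(j)}$, we have

$$\beta n\,\mathbb E_\rho[S_n]=KL(\rho|\pi)+\log\mathbb E_\pi\big[e^{\beta nS_n}\big].$$

If $c<c_n(s)$, the right side exceeds $KL(\rho|\pi)+c$ with probability tending to one. On that event, choose each $\varphi(j,\cdot)$ as above, with $\eta$ small enough. Then (6) fails at $\lambda=1$. ∎

### A.6 Proof of Corollary 8

Apply (17) for each $n\ge1$ and each integer $s\ge2$, at level $\delta/\big(n(n+1)s(s-1)\big)$. These levels sum to $\delta$. Write $H=\log(en)$, and note that $1/\beta=1+1/(s^2-1)\le4/3$. By Lemma 6, with probability at least $1-\delta$, for all $n$, $s$ and $\rho$,

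$$n\,\mathbb E_\rho[S_n]\le K+\frac K{s^2-1}+s^2+C_1sH,$$

where $C_1$ is absolute.

For finite $K$, take $s=1+\lceil y\rceil$ with $y=\min\{K^{1/4},(K/H)^{1/3}\}>0$. Then $s^2-1\ge y^2$ and $s\le y+2$, so the right side is at most

$$K+\frac K{y^2}+y^2+C_2(y+1)H$$

with $C_2$ absolute. The claim follows from the three inequalities

$$\frac K{y^2}\le\sqrt K+K^{1/3}H^{2/3},\qquad y^2\le\sqrt K,\qquad yH\le K^{1/3}H^{2/3}.\qquad∎$$
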